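\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\|\,#2\right)}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\er}{\widehat{\mathcal{R}}_S}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\dd}{\mathrm{d}}

\title{Generalization of the Langevin Algorithm:\\ Temperature Is Enough Only at Exponentially Small Step Sizes}
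\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin dynamics with weight decay generalizes at every time and in every dimension: at inverse temperature $\beta$ and with $n$ samples, its generalization gap on a bounded loss is $O(\sqrt{\beta/n})$. The proof uses the Gibbs form of the invariant law, which is lost under discretization. We determine whether the guarantee survives for the discretized algorithm, noisy gradient descent. It does not, even if the step size $h$ is an arbitrarily small power of $1/n$ and the loss has any fixed number of derivatives bounded by one. Whenever $\log(n\beta/h)\lesssim\sqrt\beta$, the worst-case gap is $\min\{1,\beta/\sqrt n\}$ up to one logarithmic factor. The critical inverse temperature is therefore about $\sqrt n$ for the algorithm, whereas the diffusion generalizes for all $\beta=o(n)$. The lower bound comes from a loss that converts discretization error into work and uses this work to store information about the sample. Conversely, we prove that the guarantee of the diffusion is restored once $\log(1/h)\gtrsim\beta$, uniformly in time and dimension, with minibatches and without a bound on the Hessian.
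\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic question about a training algorithm is whether running it for a long time can make it overfit. Let $\ell:\R^d\times\mathcal Z\to[0,1]$ be a loss, $\mathcal D$ a distribution on $\mathcal Z$, and $S=(z_1,\dots,z_n)\sim\mathcal D^{\otimes n}$. The \emph{population risk} and the \emph{empirical risk} are
\[
\risk(\theta):=\E_{z\sim\mathcal D}[\ell(\theta,z)],\qquad \er(\theta):=\frac1n\sum_{i=1}^n\ell(\theta,z_i),
\]
and $G_S:=\risk-\er$ is the \emph{generalization gap}. A standard model of noisy training is the Langevin diffusion with weight decay and Gaussian initialization,
\begin{equation}
\label{eq:diffusion}
\dd\theta_t=-\big(\theta_t+\beta\nabla\er(\theta_t)\big)\dd t+\sqrt2\,\dd B_t,\qquad \theta_0\sim\nu:=\mathcal N(0,I_d).
\end{equation}
What one can run is its Euler discretization, the \emph{Langevin algorithm},
\begin{equation}
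\label{eq:ula}
\theta_{k+1}=(1-h)\theta_k-h\beta\nabla\er(\theta_k)+\sqrt{2h}\,\xi_k,\qquad \xi_k\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d).
\end{equation}
This is gradient descent with learning rate $\eta=\beta h$, weight decay $1/\beta$ and noise variance $2\eta/\beta$. With minibatch gradients it is called stochastic gradient Langevin dynamics (SGLD).

\paragraph{Time-uniform bounds for Langevin algorithms.}
Bounds that add up the information leaked at each step grow with the number of iterations \citep{pensia}. Mixing arguments remove this growth \citep{raginsky,li,farghly,futami}, but for non-convex losses their constants are exponential in $\beta$. Weight decay offers a third route. \citet{mou} showed that it discounts old gradients, and \citet{dupuis} obtained a bound of the same order, for a Poissonized chain, from an entropy flow formula for Markov algorithms. For a $1$-Lipschitz loss these results give, informally,
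\begin{equation}
\label{eq:informal-crude}
\sup_k\E[G_S(\theta_k)]\lesssim\frac{\beta}{\sqrt n}.
\end{equation}

\paragraph{A stronger guarantee in continuous time.}
\citet{harel} observed that the relative entropy between the law of \eqref{eq:diffusion} and the Gibbs measure $\propto e^{-\beta\er}\nu$ cannot increase. From this they deduced $\KL{\law(\theta_t\mid S)}{\nu}\le\beta\,\nu(\er)$, and hence
\begin{equation}
\label{eq:harel}
\sup_t\E[G_S(\theta_t)]\le\sqrt{\frac{\beta}{2n}}.
\end{equation}
Only the temperature appears, and the bound is informative for all $\beta=o(n)$, while \eqref{eq:informal-crude} needs $\beta=o(\sqrt n)$. The same principle has since been applied to the optimization of deep networks \citep{tsipory}.

\paragraph{The discretization problem.}
The proof of \eqref{eq:harel} applies to any Markov process whose invariant law has a bounded potential relative to $\nu$. No useful bound on this potential is available for \eqref{eq:ula}, so the argument leaves the algorithm uncovered. Nor can one simply compare the two processes, because discretization errors accumulate over a mixing time that may be exponential in $\beta$, and the usual estimates of these errors involve the dimension \citep{vempala}. One may still expect that a small enough polynomial step size, on a smooth enough loss, gives a bound like \eqref{eq:harel}. To our knowledge, this has been neither proved nor disproved.

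\subsection{Contributions}

We show that this expectation is false, and we locate the step sizes at which it becomes true.

\begin{enumerate}[nosep]
\item We prove that \eqref{eq:informal-crude} is sharp up to a logarithm. If $\beta\gtrsim\log^2(n\beta/h)$, there is a loss in $[0,1]$, with any prescribed number of derivatives bounded by one, for which
\[
\E[G_S(\theta_N)]\gtrsim\min\Big\{1,\ \frac{\beta}{\sqrt n\,\log(n\beta/h)}\Big\}
\]
at an iteration $N$ that is polynomial in $n\beta/h$ (Theorem~\ref{thm:lower}). For $\beta=\sqrt n\log n$ and $h=n^{-100}$, for instance, the algorithm has a constant gap, while the gap of the diffusion on the same loss tends to zero uniformly in time.
\item We prove a discrete-time version of \eqref{eq:harel} that holds in every dimension, covers SGLD, and only needs a bounded gradient (Theorem~\ref{thm:upper}):
\[
\sup_k\E[G_S(\theta_k)]\le\sqrt{\frac{\beta+17\beta^4e^{\beta}\sqrt h}{2n}}.
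\]
\item It follows that, for $\log^2n\ll\beta\ll n$, a guarantee of order $\sqrt{\beta/n}$ requires $h\le e^{-c\sqrt\beta}$ and holds for $h\le e^{-C\beta}$. We do not close the gap between the exponents $\sqrt\beta$ and $\beta$.
\end{enumerate}

The lower bound combines several known ideas. \citet{kong} showed that oscillations of a loss that are too fine for the step size act on gradient descent like noise. State-dependent noise can drive a current \citep{buttiker}, and an arbitrarily weak drive can push a Brownian particle through a long computation \citep{bennett}. Releasing the signs of many empirical means is a standard way to overfit \citep{blum}. Our task is to realize all of this with a single time-independent loss whose range and derivatives are bounded by one.

\paragraph{Organization of the paper.}
Section~\ref{sec:background} fixes the setting and collects standard tools. The upper bounds are in Section~\ref{sec:upper} and the lower bound is in Section~\ref{sec:lower}. Section~\ref{sec:applications} draws the consequences. Proofs not given in the main text are in the appendix.

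\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\mu(f):=\int f\dd\mu$. Higher derivatives are measured in the operator norm of multilinear maps, and $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. $\mathrm{KL}$ denotes the Kullback--Leibler divergence.

\section{Technical Background}
\label{sec:background}

\subsection{The worst-case gap}

Throughout, $\beta\ge1$ and $0<h\le1/2$. Unless stated otherwise, \eqref{eq:ula} starts from
\[
\nu_h:=\mathcal N\big(0,(1-h/2)^{-1}I_d\big),
\]
which is its exact invariant law when the loss is constant. Our lower bound is therefore not caused by a mismatch between the initialization and the weight decay.

\begin{definition}[Worst-case gap]
For $r\ge1$, let $\mathcal L_r$ be the class of losses $\ell:\R^d\times\mathcal Z\to[0,1]$ that are $C^r$ in $\theta$ and whose derivatives of orders $1,\dots,r$ have norm at most $1$. We set
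\[
\gap_r(n,\beta,h):=\sup\E[G_S(\theta_k)],
\]
where $\theta_k$ follows \eqref{eq:ula} and the supremum is over $d$, $\mathcal Z$, $\mathcal D$, $\ell\in\mathcal L_r$ and $k\ge0$.
\end{definition}

\subsection{The Ornstein--Uhlenbeck semigroup}

Let $P_sf(x):=\E[f(e^{-s}x+\sqrt{1-e^{-2s}}Z)]$ with $Z\sim\nu$. This semigroup is reversible for $\nu$ and satisfies $\KL{\mu P_s}{\nu}\le e^{-2s}\KL{\mu}{\nu}$ \citep{bakry}. If $0\le U\le\beta$ and $\pi\propto e^{-U}\nu$, the perturbation lemma of \citet{holley} gives the logarithmic Sobolev inequality
\begin{equation}
\label{eq:lsi}
2e^{-\beta}\KL{\mu}{\pi}\le\int\Big|\nabla\log\frac{\dd\mu}{\dd\pi}\Big|^2\dd\mu .
\end{equation}
We also use that, for $g$ bounded and bounded away from zero,
\begin{equation}
\label{eq:borell}
2\log P_{2s}\sqrt g\le P_s\log P_sg .
\end{equation}
This follows from the reverse hypercontractivity of \citet{borell}: if $Z,Z'$ are standard Gaussian vectors with correlation $\varrho$ and $\varrho^2\le1/2$, then $\E\log\E[F(Z')\mid Z]\ge2\log\E\sqrt{F(Z')}$ for positive $F$. Given the starting point, the Ornstein--Uhlenbeck process at times $s$ and $2s$ has $\varrho^2=1/(1+e^{2s})$, which gives \eqref{eq:borell}.

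\subsection{Information-theoretic bounds}

The Donsker--Varadhan formula states that $\KL{\mu}{\pi}=\sup_f\{\mu(f)-\log\pi(e^f)\}$, the supremum being over bounded $f$. Together with Hoeffding's lemma, it yields for any algorithm with output $\theta$ and any data-independent $\pi$ \citep{xu}
\begin{equation}
\label{eq:xr}
\E[G_S(\theta)]\le\sqrt{\frac{\E\,\KL{\law(\theta\mid S)}{\pi}}{2n}} .
\end{equation}

\section{Upper Bounds through the Entropy of Smoothed Iterates}
\label{sec:upper}

In this section $S$ is fixed and $\ell\in\mathcal L_1$. We allow $\nabla\er(\theta_k)$ in \eqref{eq:ula} to be replaced by an unbiased estimate $\widehat g(\theta_k,I_k)$ with $|\widehat g|\le1$, where the minibatches $I_k$ are i.i.d.\ and independent of the initialization and the Gaussian noise.

\subsection{Interpolation and a first bound}

Put $c_h:=\sqrt{1-h/2}$ and $\delta:=-\log(1-h)\le\min\{1,2h\}$, and define
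\[
U(x):=c_h^2\beta\,\er(x/c_h)\in[0,\beta],\qquad b(x,I):=-c_h\beta\,\widehat g(x/c_h,I).
\]
Then $|b|\le\beta$ and $\bar b:=\E_I[b(\cdot,I)]=-\nabla U$. Let $X_0\sim\nu$ and
\[
\dd X_t=(-X_t+b_k)\dd t+\sqrt2\,\dd B_t\quad\text{on }[k\delta,(k+1)\delta],\qquad b_k:=b(X_{k\delta},I_k).
\]
Solving this linear equation shows that $X_{k\delta}$ has the law of $c_h\theta_k$. Hence $H(t):=\KL{\law(X_t)}{\nu}$ satisfies $H(k\delta)=\KL{\law(\theta_k)}{\nu_h}$. We set $H(t):=0$ for $t<0$.

The next lemma says that the entropy removed by smoothing is lost by the algorithm soon afterwards. Its proof combines the Donsker--Varadhan formula with \eqref{eq:borell}, a step that we take from the analysis of SGLD by \citet{dupuis}.

\begin{lemma}
\label{lem:onestep}
For all $t\ge0$ and $s>0$, we have $H(t+2s)\le\KL{\law(X_t)P_s}{\nu}+s\beta^2$. In particular,
\begin{equation}
\label{eq:apriori}
H(t+2s)\le H(t)+s\beta^2\qquad\text{and}\qquad H(t)\le\beta^2/2 .
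\end{equation}
\end{lemma}

\begin{proof}
Let $K(x,\cdot)$ be the law of $X_{t+2s}$ given $X_t=x$. By Girsanov's theorem and convexity, $\KL{K(x,\cdot)}{P_{2s}(x,\cdot)}\le s\beta^2/2$. For $g$ as in \eqref{eq:borell},
\[
K\log g\le s\beta^2+2\log P_{2s}\sqrt g\le s\beta^2+P_s\log P_sg .
\]
Integrating against $\law(X_t)$ and applying Donsker--Varadhan to $\log P_sg$ gives
\[
\E\log g(X_{t+2s})-\log\nu(g)\le s\beta^2+\KL{\law(X_t)P_s}{\nu}.
\]
The first claim follows by taking the supremum over $g$. It implies $H(t+2s)\le e^{-2s}H(t)+s\beta^2$. Iterating from $H(0)=0$ and letting $s\to0$ gives $H\le\beta^2/2$.
\end{proof}

By \eqref{eq:xr}, this already gives $\gap_1(n,\beta,h)\le\beta/(2\sqrt n)$, which is the known rate \eqref{eq:informal-crude}.

\subsection{A temperature bound in discrete time}

\begin{theorem}[Upper bound]
\label{thm:upper}
For every $\ell\in\mathcal L_1$, every sample $S$ and every $k\ge0$,
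\[
\KL{\law(\theta_k\mid S)}{\nu_h}\le\min\Big\{\frac{\beta^2}2,\ \ \beta\,\nu_h(\er)+17\beta^4e^{\beta}\sqrt h\Big\}.
\]
\end{theorem}

As $h\to0$ we recover the bound of \citet{harel}, including its constant, uniformly in $k$ and $d$. Combining \citet{vempala} with \eqref{eq:lsi} would give an error term proportional to $hd$ and would require a bounded Hessian.

The proof is in Appendix~\ref{app:upper}. The gradient can change by a constant amount during one step, so the iterates cannot be compared with \eqref{eq:diffusion} directly. We follow instead the law of a noisy copy of the iterate, a device used for other purposes by \citet{neu} and \citet{dupuis}. We show that this law nearly solves the Fokker--Planck equation of the smoothed potential $P_sU$, which still takes values in $[0,\beta]$.

\section{A Matching Lower Bound}
\label{sec:lower}

We now show that the factor $e^\beta$ in Theorem~\ref{thm:upper} cannot be replaced by any polynomial in $\beta$. For a sample in $\{\pm1\}^m$, let $\hat z\in[-1,1]^m$ be its mean. Let $s_j:=1$ if $\hat z_j>0$ and $s_j:=-1$ otherwise.

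\begin{theorem}[Lower bound]
\label{thm:lower}
For every $r\ge1$ there are constants $c,C,C_0>0$ with the following property. Let $M:=2n\beta/h$ and $\Lambda:=\log M$, and assume that $\beta\ge C_0\Lambda^2$. Then there are integers $m\le n$, $d\le m+C\Lambda$ and $N\le M^{8r+29}$, with $m\ge c\min\{n,\beta^2/\Lambda^2\}$, and a loss $\ell\in\mathcal L_r$ on $\R^d\times\{\pm1\}^m$ such that \eqref{eq:ula} satisfies:
\begin{enumerate}[label=(\roman*),nosep]
\item for every sample $S$, with probability at least $1-C/M$, the last $m$ coordinates of $\theta_N$ have signs $s_1,\dots,s_m$;
\item if $\mathcal D$ is uniform, then $\E[G_S(\theta_N)]\ge c\min\{1,\beta/(\Lambda\sqrt n)\}$.
\end{enumerate}
Both statements also hold if $\theta_0\sim\nu$.
\end{theorem}

The loss has three components.
\begin{itemize}[nosep]
\item \emph{Engines.} A ripple of tiny amplitude, with wavelength far below $\sqrt h$, slightly heats the coordinate that carries it. Heating this coordinate while its confinement loosens, and cooling it while its confinement tightens, produces a polynomially small force.
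\item \emph{Slow variables.} Such a force does useful work only over a very long distance, which the weight decay forbids along a straight line. We therefore coil a long line into a ball of radius $O(\Lambda)$. One such variable is a clock. A second one measures $\hat z_1,\dots,\hat z_m$ in turn.
\item \emph{Memory.} Each sign is written into a double well. The total depth of the wells may far exceed the permitted range $\beta$, but their total energy fluctuates only on the scale $\sqrt m$, up to logarithms. The clock subtracts the predictable part of this energy, and the remainder fits into a bounded loss.
\end{itemize}

\subsection{Coiling a line into a small ball}

Identify $\C^D$ with $\R^{2D}$. Let $o:=(1,\dots,1)$ and $\Omega:=\mathrm i\,c_D\,\mathrm{diag}(1,2^{-1},\dots,2^{1-D})$, where $c_D\in[\sqrt3/2,1]$ is chosen so that $\ee:=\Omega o$ is a unit vector. For $R\ge1$, consider the points
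\begin{equation}
\label{eq:tube}
x=e^{\tau\Omega/R}(Ro+v)-Ro,\qquad |\tau|<R2^{D-2},\quad v\in\ee^\perp,\quad |v|<c_0R .
\end{equation}
They form a tube $\mathcal T$ around a helix through the origin, with arc length $\tau$ and normal displacement $v$. The following lemma shows that, under the confining potential $|v|^2/2$, the coordinate $\tau$ of the discrete algorithm responds to a force $f$ much like a free particle.

\begin{lemma}[Motion in the tube]
\label{lem:tube}
There are absolute constants $c_0\in(0,1)$ and $R_0$ such that the following holds for all $D\ge3$ and $R\ge R_0$.
\begin{enumerate}[label=(\roman*),nosep]
\item Equation \eqref{eq:tube} defines smooth coordinates on the open set $\mathcal T$. The derivatives of $x\mapsto\tau$ and $x\mapsto|v|^2/R^2$ of each positive order are bounded independently of $D$ and $R$.
\item There are maps $\TT:\C^D\to\R$, $\NN:\C^D\to\ee^\perp$ and $\mu:\ee^\perp\to[0.9,1.1]$, with $|\TT(u)|\le2|\langle u,\ee\rangle|$ and $|\NN(u)|\le|u|$, that describe one step as follows. For $x\in\mathcal T$, $f\in\R$ and $\xi\in\C^D$, the point
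\[
x-h\nabla(|v|^2/2)+hf\nabla\tau+\sqrt{2h}\,e^{\tau\Omega/R}\xi
\]
has coordinates
\begin{equation}
\label{eq:step}
\big(\tau+\TT(u),\,\NN(u)\big),\qquad u:=(1-h)v+hf\mu(v)\ee+\sqrt{2h}\,\xi,
\end{equation}
provided that $|u|\le c_0R/2$ and $|\tau+\TT(u)|<R2^{D-2}$. A point with $|x|\le c_0R/2$ has coordinates $(\TT(x),\NN(x))$.
\item There are functions $\chi,\lambda$ on $\ee^\perp$, with $|\chi(v)|\le|v|$ and $1/2\le\lambda\le2$, such that for all $v\in\ee^\perp$, all $f\in\R$ and standard Gaussian $\xi$, the variable $\TT(u)+\chi(\NN(u))-\chi(v)$ has mean $hf\lambda(v)+O(hf^2)$ and variance at most $4h$. The implied constant is absolute.
\end{enumerate}
\end{lemma}

The mean in (iii) is exactly zero when $f=0$. This matters because the engines can be much weaker than a generic discretization error of order $h$.

\subsection{The loss}
\label{sec:loss}

From now on, $C$ denotes constants that depend only on $r$. We use a small constant $c_1$ and a large constant $C_1$, both depending only on $r$, and we choose $C_0$ last. In particular, $\beta$ and $M/n$ may be assumed larger than any given constant. Set
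\begin{gather*}
\rho:=M^{-2r-9},\qquad \varepsilon:=hM^{2-2r}\in[M^{-2r},1],\qquad \Delta:=h\rho^3\varepsilon,\qquad N:=\lceil M^2/\Delta\rceil\le M^{8r+29},\\
D:=3+\lceil(4r+20)\log_2M\rceil,\qquad R^2:=C_1\Lambda,\qquad m:=\min\{n,\lfloor(c_1\beta/R^2)^2\rfloor\}.
\end{gather*}
The parameter $\theta$ consists of $x_1,x_2\in\C^D$, four scalars $w_{il}$ with $i\in\{1,2\}$ and $l\in\{0,1\}$, and $b\in\R^m$. For $x_i\in\mathcal T$ with coordinates $(\tau_i,v_i)$, let
\[
y_i:=\rho\tau_i,\qquad p_i:=\rho^2\tau_i .
\]
The variable $y_i$ is the phase of the engines that drive $x_i$. The variable $p_1$ is the clock and $p_2$ is the measuring device.

Fix smooth nondecreasing functions $\Theta,\psi,\phi$, each constant outside a compact set, such that $\Theta=0$ on $(-\infty,0]$, $\Theta=1$ on $[1,\infty)$, $\psi(t)=\mathrm{sign}(t)$ for $|t|\ge1$, $\phi(t)=t$ on $[-2,2]$, and $|\phi|\le3$. Bit $j$ is measured, written and locked according to the schedules
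\[
G_j:=\Theta(p_1-8j)-\Theta(p_1-8j-7),\qquad A_j:=\Theta(p_1-8j-3),\qquad L_j:=\Theta(p_1-8j-5).
\]

\paragraph{Engines.}
For a data point $z=(z^1,\dots,z^m)$, define two controls with values in $[-1,1]$:
\[
\sigma_1:=\frac1M,\qquad \sigma_2:=\frac14\Big(\sum_{j=1}^mG_jz^j-\phi(p_2)\Big).
\]
For each $(i,l)$, let $\vartheta:=y_i+l\pi/2$, $\kappa:=1+\frac14\sin\vartheta$ and $a:=M^{-r}(1-\frac12\sigma_i\cos\vartheta)$, and set
\[
E_{il}:=\frac{\kappa-1}2w_{il}^2+a\cos(Mw_{il})-\frac12\int_1^\kappa V(\kappa',M^{-r})\,\dd\kappa',\qquad V(\kappa,a):=\frac{2+ha^2M^2/2}{\kappa(2-h\kappa)} .
\]
As we shall see, $V(\kappa,a)$ is essentially the equilibrium value of $\E[w_{il}^2]$. Since $E_{il}$ is affine in $z$, averaging it over the sample amounts to replacing $z$ by $\hat z$.

\paragraph{Memory and readout.}
Let $J:=2R^2\sqrt m$ and
\begin{align*}
W&:=R^2\sum_{j=1}^mA_j\Big[1-\phi(b_j/R)\big((1-L_j)\psi(4np_2-2)+L_j\psi(b_j)\big)\Big],\\
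Q&:=J\phi(W/J)-c_1\beta\,\Theta(p_1-8m-8)\,\sin\Big(\frac1{\sqrt m}\sum_{j=1}^mz^j\psi(b_j)\Big).
\end{align*}

\paragraph{Assembly.}
Let $\mathcal O$ be the region where $x_i\in\mathcal T$, $|\tau_i|\le R2^{D-3}$, $|v_i|\le c_0R/2$ and $|w_{il}|\le R$ for all $i,l$. Let $\zeta(\theta)\in[0,1]$ be a product of eight smooth cutoffs, in the variables $\tau_i$, $|v_i|^2/R^2$ and $w_{il}$, with bounded derivatives. We choose them so that $\zeta=1$ on $\mathcal O$, and $\zeta=0$ unless $x_i\in\mathcal T$, $|\tau_i|\le\frac32R2^{D-3}$, $|v_i|\le\frac34c_0R$ and $|w_{il}|\le2R$. The loss is
\begin{equation}
\label{eq:loss}
\boxed{\ \ell(\theta,z):=\frac12+\frac{\zeta(\theta)}{\beta}\Big[\sum_{i=1}^2\frac{|v_i|^2-|x_i|^2}2+\sum_{i,l}E_{il}+Q\Big].\ }
\end{equation}
On $\mathcal O$, the first sum replaces the weight decay on $x_i$ by confinement to the helix.

\begin{lemma}
\label{lem:regular}
If $c_1$ is small enough and $C_0$ is large enough, then $\ell\in\mathcal L_r$ and $m\ge\max\{1,c\min\{n,\beta^2/\Lambda^2\}\}$.
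\end{lemma}

\subsection{The dynamics on this loss}

Fix $S$. A subscript $k$ now denotes the value at iteration $k$, and $\sigma_2$ is evaluated at $\hat z$. Let $O_k\in\R^m$ be the memory coordinates run with the same noise and no loss: $O_0:=b_0$ and $O_{k+1}:=(1-h)O_k+\sqrt{2h}\,\xi^b_k$. The first proposition says that each slow variable moves at a speed proportional to its control.

\begin{proposition}[The engines drive the slow variables]
\label{prop:drive}
If $C_1$ and then $C_0$ are large enough, there are random variables $q_{i,k}\in[\frac1{120},\frac2{15}]$ and an event $\mathcal E$ of probability at least $1-C/M$ on which, for all $k\le N$, we have $\theta_k\in\mathcal O$,
\begin{equation}
\label{eq:drive}
\Big|p_{i,k}-\Delta\sum_{k'<k}q_{i,k'}\sigma_{i,k'}\Big|\le M^{-2}\qquad(i=1,2),
\end{equation}
and
\begin{equation}
\label{eq:noise}
|O_{j,k}|\le\frac R2,\qquad \Big|\sum_{j'\le j}s_{j'}O_{j',k}\Big|\le\frac{R\sqrt m}2\qquad(j\le m).
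\end{equation}
\end{proposition}

The rest of the analysis is deterministic.

\begin{proposition}[The signs are stored]
\label{prop:store}
On $\mathcal E$, we have $p_{1,N}\ge8m+9$ and $s_jb_{j,N}>1$ for every $j\le m$.
\end{proposition}

Both lemmas and both propositions are proved in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The dimension is $4D+4+m$, and (i) follows from Proposition~\ref{prop:store}. At iteration $N$, on $\mathcal E$, every $G_j$ vanishes, so the engines do not depend on $z$. The readout is fully switched on and $\psi(b_j)=s_j$. A fresh point $z$ satisfies $\E\sin(\langle s,z\rangle/\sqrt m)=0$. Therefore
\[
G_S(\theta_N)=\frac{c_1}n\sum_{i=1}^n\sin\frac{\langle s,z_i\rangle}{\sqrt m}\qquad\text{on }\mathcal E .
\]
For fixed $i$, the signs $s_jz_i^j$, $j\le m$, are independent. Their mean is $\alpha:=\E|\hat z_j|$, which lies in $[(2n)^{-1/2},n^{-1/2}]$ by Khintchine's inequality. With $t:=m^{-1/2}$,
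\[
\E\sin\frac{\langle s,z_i\rangle}{\sqrt m}=\mathrm{Im}\,(\cos t+\mathrm i\alpha\sin t)^m .
\]
This complex number has modulus at least $(1-\frac1{2m})^m\ge\frac12$. Its argument is $m\arctan(\alpha\tan t)$. This is at least $\alpha\sqrt m$ by concavity of $\arctan$, and at most $\alpha\sqrt m\tan1<\pi/2$ because $m\le n$. The imaginary part is thus at least $\alpha\sqrt m/\pi$, and
\[
\E[G_S(\theta_N)]\ge\frac{c_1}5\sqrt{\frac mn}-\frac CM .
\]
Since $M\ge4n\beta$, the last term is at most half of the first when $C_0$ is large. Lemma~\ref{lem:regular} now gives (ii). The appendix uses only that $\theta_0\sim\mathcal N(0,\varsigma I_d)$ for some $\varsigma\le4/3$, so the proof covers both initializations.
\end{proof}

\section{Consequences}
\label{sec:applications}

\subsection{The critical temperature}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} with \eqref{eq:xr} determines the worst-case gap up to a logarithm.

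\begin{corollary}
\label{cor:rate}
If $\beta\ge C_0\log^2(2n\beta/h)$, then
\[
c\min\Big\{1,\frac{\beta}{\sqrt n\log(2n\beta/h)}\Big\}\le\gap_r(n,\beta,h)\le\min\Big\{1,\frac{\beta}{2\sqrt n}\Big\}.
\]
In particular, let $h_n\ge n^{-A}$ for some fixed $A$. Then $\gap_r(n,\beta_n,h_n)$ tends to zero if $\beta_n=o(\sqrt n)$, and it stays bounded away from zero as $n\to\infty$ if $\sqrt n\log n\le\beta_n\le n$.
\end{corollary}

The rate \eqref{eq:informal-crude} can therefore not be improved by a polynomial factor, either by assuming more smoothness or by taking a smaller polynomial step size. This is consistent with bounds of the form $e^{O(\beta)}/n$, which are vacuous in this range.

\subsection{The step size needed for a temperature bound}

\begin{corollary}
If $h\le(17\beta^3e^\beta)^{-2}$, then $\gap_1(n,\beta,h)\le\sqrt{\beta/n}$. Conversely, for all $r$ and $K$ there is $c>0$ such that $\gap_r(n,\beta,h)>K\sqrt{\beta/n}$ whenever $\beta\le cn$ and $h\ge2n\beta\,e^{-c\sqrt\beta}$.
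\end{corollary}

\begin{proof}
In the first case, Theorem~\ref{thm:upper} bounds the divergence in \eqref{eq:xr} by $2\beta$. In the second case $\Lambda\le c\sqrt\beta$, so Theorem~\ref{thm:lower} applies for small $c\le1$, and $\min\{1,\beta/(\Lambda\sqrt n)\}\ge c^{-1/2}\sqrt{\beta/n}$.
\end{proof}

\subsection{The role of the Metropolis correction}

Add an accept--reject step to \eqref{eq:ula} and start the chain from $\nu$. The Gibbs measure is then invariant, so the theorem of \citet{harel} gives \eqref{eq:harel} at every step size. By Theorem~\ref{thm:lower}, this correction can make the difference between a vanishing gap and a constant one, even when $h=n^{-100}$.

A similar contrast holds for privacy. A draw from the Gibbs measure is $(2\beta/n)$-differentially private \citep{mcsherry}. For inverse-polynomial $h$, Theorem~\ref{thm:lower} allows $\beta=O(\log^2n)$, which makes this guarantee very strong. Yet part (i) shows that, for two neighboring samples with different $s_1$, the laws of $\theta_N$ are at total variation distance $1-O(1/M)$.

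\section{Conclusion and Future Work}

The temperature controls the generalization of the Langevin diffusion because the diffusion can only spend the free energy that it starts with. The discretized algorithm has a second source of energy, its own discretization error. A bounded smooth loss can collect this energy and use it to overfit almost as much as the weight decay permits. Taking the step size exponentially small in $\beta$ removes the effect, in every dimension.

\paragraph{Future work.}
The threshold for $\log(1/h)$ lies between $\sqrt\beta$ and $\beta$, and its exact order is open. Our lower bound concerns full-batch gradients and a loss designed for given $n$, $\beta$ and $h$. It would be useful to extend it to every batch size, and to find structural conditions on practical losses that exclude the mechanism.

\appendix

\section{Omitted proofs of Section~\ref{sec:upper}}
\label{app:upper}

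\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound $\beta^2/2$ is \eqref{eq:apriori}. For the other bound, let $s:=\sqrt\delta\ge\delta$ and $Y_t:=e^{-s}X_t+\sqrt{1-e^{-2s}}Z$, with $Z\sim\nu$ independent. The law of $Y_t$ is $\mu_t:=\law(X_t)P_s$. Let $U_s:=P_sU\in[0,\beta]$ and $\pi\propto e^{-U_s}\nu$. Note that $\nabla U_s=-e^{-s}P_s\bar b$.

\textbf{Step 1: entropy flow.}
Write $t=k\delta+u$ with $0\le u<\delta$. Given $(X_{k\delta},I_k)$,
\begin{equation}
\label{eq:conditional}
Y_t\sim\mathcal N\big(e^{-s-u}X_{k\delta}+e^{-s}(1-e^{-u})b_k,\ (1-e^{-2(s+u)})I_d\big).
\end{equation}
These Gaussian laws solve the Fokker--Planck equation with drift $-y+e^{-s}b_k$. Hence $\mu_t$ solves it with drift $-y+e^{-s}\E[b_k\mid Y_t=y]$.

The process $X$ stays within distance $\beta$ of a stationary Ornstein--Uhlenbeck process, and $\mu_t$ is a Gaussian convolution. So $\mu_t$ has a smooth positive density with Gaussian tails, whose logarithmic gradient grows at most linearly \citep{polyanskiy}. This justifies differentiating under the integral and integrating by parts on each interval. With $\varphi_t:=\log(\dd\mu_t/\dd\pi)$, we obtain
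\[
\frac{\dd}{\dd t}\KL{\mu_t}{\pi}=-\E|\nabla\varphi_t(Y_t)|^2+e^{-s}\,\E\big\langle\E[b_k\mid Y_t]-P_s\bar b(Y_t),\nabla\varphi_t(Y_t)\big\rangle .
\]
Young's inequality and \eqref{eq:lsi} give
\begin{equation}
\label{eq:flow}
\frac{\dd}{\dd t}\KL{\mu_t}{\pi}\le-e^{-\beta}\KL{\mu_t}{\pi}+\mathrm{Err}_1(t)+\mathrm{Err}_2(t),
\end{equation}
where
\[
\mathrm{Err}_1:=\E\big|\E[b_k\mid Y_t]-P_{s+u}\bar b(Y_t)\big|^2,\qquad \mathrm{Err}_2:=\mu_t\big(|P_{s+u}\bar b-P_s\bar b|^2\big).
\]

\textbf{Step 2: the first error.}
We compare $(X_{k\delta},I_k,Y_t)$ with a reference triple $(X,I,Y)$, where $X\sim\nu$, $Y\sim P_{s+u}(X,\cdot)$, and $I$ is an independent minibatch. By reversibility, $\E[b(X,I)\mid Y]=P_{s+u}\bar b(Y)$. By \eqref{eq:conditional}, the divergence between the two joint laws is at most
\[
H(k\delta)+\frac{\delta^2\beta^2}{2(e^{2s}-1)}\le H(k\delta)+\frac{\delta^2\beta^2}{4s}.
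\]
By Lemma~\ref{lem:onestep}, the divergence between their last marginals is $\KL{\mu_t}{\nu}\ge H(t+2s)-s\beta^2$. Moreover, $H(k\delta)\le H(t-\delta)+\delta\beta^2/2$ by \eqref{eq:apriori}. By the chain rule, the mean divergence between the conditional laws given the last variable is therefore at most $H(t-\delta)-H(t+2s)+2s\beta^2$. Since $|b|\le\beta$, Pinsker's inequality yields
\[
\mathrm{Err}_1(t)\le2\beta^2\big(H(t-\delta)-H(t+2s)\big)+4s\beta^4 .
\]

\textbf{Step 3: the second error.}
Let $f:=P_s\bar b$. Gaussian integration by parts and Bessel's inequality, applied to each component, give
\[
\|\nabla f\|_{\mathrm{HS}}^2\le\frac{P_s|\bar b|^2}{e^{2s}-1}\le\frac{\beta^2}{2s}.
\]
We use the rotation argument of Maurey and Pisier \citep{pisier}. For independent $Y,Z\sim\nu$, let $Y_\vartheta:=Y\cos\vartheta+Z\sin\vartheta$. The pair $(Y_\vartheta,\partial_\vartheta Y_\vartheta)$ has the law of $(Y,Z)$. The angle $\vartheta_u:=\arccos e^{-u}$ satisfies $\vartheta_u^2\le2u\le2s^2$, and
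\[
(P_uf-f)(Y)=\E\Big[\int_0^{\vartheta_u}\nabla f(Y_\vartheta)\,\partial_\vartheta Y_\vartheta\,\dd\vartheta\ \Big|\ Y\Big].
\]
For a matrix $A$ with $\|A\|_{\mathrm{HS}}^2<1/2$ we have $\E e^{|AZ|^2}\le(1-2\|A\|_{\mathrm{HS}}^2)^{-1/2}$. Hence, by Jensen's inequality,
\[
\nu\Big(\exp\frac{|P_uf-f|^2}{4s\beta^2}\Big)\le\E\exp\frac{\vartheta_u^2|\nabla f(Y)Z|^2}{4s\beta^2}\le\sqrt2 .
\]
Since $\KL{\mu_t}{\nu}\le\beta^2/2$, Donsker--Varadhan gives $\mathrm{Err}_2\le4s\beta^2(\beta^2/2+\log\sqrt2)\le4s\beta^4$.

\textbf{Step 4: conclusion.}
Fix $T\ge0$ and let $\omega(t):=\exp(-e^{-\beta}(T-t))\mathbf 1_{[0,T]}(t)$. The positive variation of $\omega$ is at most $1$, and $0\le H\le\beta^2/2$. Therefore
\[
\int\omega(t)\big(H(t-\delta)-H(t+2s)\big)\dd t=\int H(t-\delta)\big(\omega(t)-\omega(t-2s-\delta)\big)\dd t\le\frac{\beta^2}2(2s+\delta).
\]
As $\mu_0=\nu$, Gr\"onwall's lemma applied to \eqref{eq:flow} gives $\KL{\mu_T}{\pi}\le\KL{\nu}{\pi}+11s\beta^4e^\beta$. As in \citet{harel}, the normalizing constant of $\pi$ cancels when we change the reference measure:
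\[
\KL{\mu_T}{\nu}=\KL{\mu_T}{\pi}-\KL{\nu}{\pi}+\nu(U_s)-\mu_T(U_s)\le\nu(U)+11s\beta^4e^\beta .
\]
Lemma~\ref{lem:onestep} now gives $H(T+2s)\le\nu(U)+12s\beta^4e^\beta$. For $t\le2s$ we have $H(t)\le s\beta^2$ by \eqref{eq:apriori}. It remains to note that $\nu(U)\le\beta\,\nu_h(\er)$ and $12s\le12\sqrt{2h}\le17\sqrt h$.
\end{proof}

\section{Omitted proofs of Section~\ref{sec:lower}}
\label{app:lower}

The corrector in Appendix~\ref{app:tube} and the freezing of slow variables in Appendix~\ref{app:drive} are standard devices of homogenization and averaging \citep{pavliotis}. We need quantitative versions in discrete time, so we give complete proofs.

\subsection{Proof of Lemma~\ref{lem:tube}}
\label{app:tube}

\textbf{Step 1: coordinates.}
First let $R=1$. The curve $\gamma(\tau):=e^{\tau\Omega}o$ has unit speed, and all its derivatives have norm at most $1$. For $|u|\le1/16$, the function $\tau\mapsto\frac12|o+u-\gamma(\tau)|^2$ has second derivative at least $1/2$ on $[-\frac14,\frac14]$, and its derivative at $0$ is at most $1/16$ in absolute value. So it has a unique critical point $\TT_1(u)$ in this interval, which is its minimizer there. Let
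\[
\NN_1(u):=e^{-\TT_1(u)\Omega}(o+u)-o=e^{-\TT_1(u)\Omega}u+\gamma(-\TT_1(u))-o .
\]
Then $\NN_1(u)\perp\ee$ and $|\NN_1(u)|\le|u|$. By implicit differentiation, the derivatives of $\TT_1$ and $\NN_1$ of each order are bounded independently of $D$. For $v\perp\ee$ we have
\[
\TT_1(v)=0,\qquad \NN_1(v)=v,\qquad \nabla\TT_1(v)=\frac{\ee}{1-\langle v,\gamma''(0)\rangle}.
\]
The differential of $(\TT_1,\NN_1)$ at $0$ is $(\langle\cdot,\ee\rangle,\Pi)$, where $\Pi$ is the projection onto $\ee^\perp$.

If $|\tau-\tau'|\le2^{D-1}$, then $|\gamma(\tau)-\gamma(\tau')|\ge\frac14\min\{1,|\tau-\tau'|\}$. To see this, use the first coordinate when $|\tau-\tau'|\le1$. Otherwise, use the coordinate of frequency $c_D2^{-j}$ with $2^{-j}|\tau-\tau'|\in(\frac12,1]$. For $c_0\le1/32$, two representations \eqref{eq:tube} of the same point thus satisfy $|\tau-\tau'|\le8c_0\le1/4$, and they coincide by uniqueness of the critical point. Locally, the inverse of \eqref{eq:tube} is $(\TT_1,\NN_1)$ composed with a rigid motion and a shift of $\tau$. Rescaling by $R$ proves (i), and it gives
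\begin{equation}
\label{eq:gradients}
\nabla(|v|^2/2)=e^{\tau\Omega/R}v,\qquad \nabla\tau=\mu(v)\,e^{\tau\Omega/R}\ee,\qquad \mu(v):=\frac1{1-\langle v,\gamma''(0)\rangle/R}.
\end{equation}
We set $\mu(v):=1$ for $|v|\ge c_0R$.

\textbf{Step 2: global extension.}
Multiply $(\TT_1-\langle\cdot,\ee\rangle,\NN_1-\Pi)$ by a smooth radial cutoff at scale $c_0$, with values in $[0,1]$, equal to $1$ for $|u|\le c_0/2$ and to $0$ for $|u|\ge c_0$. Call the product $\varrho_1$. The first factor vanishes to second order at $0$, so the Lipschitz constant of $\varrho_1$ is $O(c_0)$. Fix $c_0$ so that it is at most $1/10$. The second and third derivatives of $\varrho_1$ are then bounded by absolute constants. Define
\[
\varrho(u):=R\varrho_1(u/R),\qquad (\TT,\NN)(u):=(\langle u,\ee\rangle,\Pi u)+\varrho(u).
\]
The map $\varrho$ vanishes on $\ee^\perp$, so $|\TT(u)|\le2|\langle u,\ee\rangle|$. The vector $\NN(u)$ is a convex combination of $\Pi u$ and $R\NN_1(u/R)$, so $|\NN(u)|\le|u|$. By \eqref{eq:gradients}, the point in (ii) equals $e^{\tau\Omega/R}(Ro+u)-Ro$. For $|u|\le c_0R/2$ we have $Ro+u=e^{\TT(u)\Omega/R}(Ro+\NN(u))$. This proves (ii).

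\textbf{Step 3: an exact corrector.}
Take $f=0$, so that $u=(1-h)v+\sqrt{2h}\,\xi$. Let $K$ be the Markov kernel $v\mapsto\law(\NN(u))$ and let $g(v):=\E\,\TT(u)$. Couple two starting points $v,\tilde v$ by using the same $\xi$. Then $u=p+t\ee$ and $\tilde u=\tilde p+t\ee$, where $p,\tilde p\in\ee^\perp$, $p-\tilde p=(1-h)(v-\tilde v)$, and $t\sim\mathcal N(0,2h)$ is independent of $(p,\tilde p)$.

The function $\mathsf d(t):=\varrho(p+t\ee)-\varrho(\tilde p+t\ee)$ satisfies $\mathsf d(0)=0$, $|\mathsf d'|\le C|p-\tilde p|/R$ and $|\mathsf d''|\le C|p-\tilde p|/R^2$, with $C$ absolute. Averaging over $t$ gives
\[
|\E_t\,\mathsf d|\le\frac{Ch}{R^2}|p-\tilde p|,\qquad \E_t|\mathsf d|^2\le\frac{Ch}{R^2}|p-\tilde p|^2 .
\]
Hence $g$ is $(Ch/R^2)$-Lipschitz and, for $R\ge R_0$,
\[
\E|\NN(u)-\NN(\tilde u)|^2\le(1+Ch/R^2)(1-h)^2|v-\tilde v|^2\le(1-h)|v-\tilde v|^2 .
\]
So $K^kg$ has Lipschitz constant at most $(1-h/2)^kCh/R^2$.

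Complex conjugation fixes $o$ and reverses both $\Omega$ and $\ee$. Thus $\TT(\bar u)=-\TT(u)$ and $\NN(\bar u)=\overline{\NN(u)}$. It follows that $K^kg(\bar v)=-K^kg(v)$, and in particular $K^kg(0)=0$. Therefore $\chi:=\sum_{k\ge0}K^kg$ converges, vanishes at $0$, is $(2C/R^2)$-Lipschitz, and satisfies $g+K\chi=\chi$.

Let $\Phi:=\TT+\chi\circ\NN$. For $R_0$ large, $\Phi-\langle\cdot,\ee\rangle$ is $\frac14$-Lipschitz. The function
\[
\Gamma_v(t):=\E\,\Phi\big((1-h)v+t\ee+\sqrt{2h}\,\xi\big)
\]
then satisfies $\Gamma_v(0)=\chi(v)$, $\Gamma_v'\in[\frac34,\frac54]$ and $|\Gamma_v''|\le h^{-1/2}$. The mean in (iii) is $\Gamma_v(hf\mu(v))-\Gamma_v(0)$, so Taylor's formula gives the claim with $\lambda(v):=\mu(v)\Gamma_v'(0)$. The variance bound is the Gaussian Poincar\'e inequality. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}

We bound the value and the first $r$ derivatives of each term in the bracket of \eqref{eq:loss}, on the support of $\zeta$. The chain rule and the product rule in operator norm introduce no dependence on the dimension. The constants $C$ in this proof do not depend on $c_1$ or $C_1$.

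Since $|x_i|\le3R\sqrt D$, the first sum contributes at most $CDR^2$. Since $|a|M^r\le3/2$ and $|w_{il}|\le2R$, the engines contribute at most $CR^2$.

At any point, at most one summand of $W$ has nonzero derivatives in $(p_1,p_2)$, and each derivative in $\tau_i$ brings a factor of at most $4n\rho^2\le1$. The gradient of $W$ in $b$ has norm at most $CR\sqrt m$. Its higher derivatives in $b$ are diagonal, with entries at most $CR^2$. So $W/J$ has bounded derivatives, and $J\phi(W/J)$ contributes at most $CJ\le Cc_1\beta$. The map $b\mapsto m^{-1/2}\sum_jz^j\psi(b_j)$ has bounded derivatives, so the readout contributes at most $Cc_1\beta$.

After multiplication by $\zeta$, the total is at most $C(DR^2+c_1\beta)$. We have $DR^2\le CC_1\Lambda^2$, so the total is at most $\beta/2$ when $c_1$ is small and $C_0$ is large. Hence $\ell\in\mathcal L_r$. Finally, $c_1\beta/R^2\ge1$ for large $C_0$, which gives the bound on $m$. \qed

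\subsection{Proof of Proposition~\ref{prop:drive}}
\label{app:drive}

We start with a moment bound.

\begin{lemma}
\label{lem:moment}
Let $(X_k)$ and $(\mathsf m_k)$ be adapted sequences in $\R^q$, and let $u_k:=\mathsf m_k+\sqrt{2h}\,\xi_k$, where $\xi_k$ is standard Gaussian and independent of the past. Assume that $|\mathsf m_k|^2\le(1-\frac34h)|X_k|^2+3h$, $|X_{k+1}|\le|u_k|$ and $\E e^{|X_0|^2/8}\le e^{2q+2}$. Then $\E e^{|u_k|^2/8}\le e^{2q+2}$ for all $k$.
\end{lemma}

\begin{proof}
The conditional expectation of $e^{|u_k|^2/8}$ is
\[
(1-h/2)^{-q/2}\exp\frac{|\mathsf m_k|^2}{8(1-h/2)}\le e^{h(q+1)/2}\big(e^{|X_k|^2/8}\big)^{1-h/4}.
\]
The claim follows by Jensen's inequality and induction.
\end{proof}

\textbf{Step 1: a reference chain.}
On $\mathcal O$, the algorithm moves $x_i$ as in Lemma~\ref{lem:tube}(ii), where the force $f_i$ is $-\partial_{\tau_i}$ of the sample average of $\sum E_{i'l}+Q$. Separating the dependence through $y_i$ from the dependence through $p_i$, we get $f_i=\rho F_i+\rho^2F_i'$. Here $|F_i'|\le C(nR^2+\beta)\le M^2$ everywhere, and
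\[
F_i:=-\sum_{l=0}^1\Big[\frac{\cos\vartheta}8\big(\min\{w_{il}^2,R^2\}-V(\kappa,M^{-r})\big)+\frac{\sigma_i\sin\vartheta}{2M^{r}}\cos(Mw_{il})\Big].
\]
The minimum has no effect on $\mathcal O$. The engine coordinates follow
\begin{equation}
\label{eq:engine}
w_{k+1}=(1-h\kappa)w_k+haM\sin(Mw_k)+\sqrt{2h}\,\xi_k^w,
\end{equation}
and $b$ follows $b_{k+1}=(1-h)b_k-h\nabla_b\widehat Q+\sqrt{2h}\,\xi_k^b$, where $\widehat Q$ is the sample average of $Q$.

These formulas and \eqref{eq:step} make sense for all values of $(\tau_i,v_i,w,b)$. They define a \emph{reference chain}, which we start from $(\TT(x_{i,0}),\NN(x_{i,0}),w_0,b_0)$. Let $(\fcal_k)$ be its filtration. We drive $x_i$ in the algorithm by the noise $e^{\tau_{i,k}\Omega/R}\xi_{i,k}$. This noise is again i.i.d.\ standard Gaussian, because the rotation is $\fcal_k$-measurable. By induction, the two chains agree up to time $N$ whenever the reference chain satisfies
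\begin{equation}
\label{eq:confined}
|x_{i,0}|\le\frac{c_0R}2,\qquad |u_{i,k}|\le\frac{c_0R}2,\qquad |w_{il,k}|\le R\qquad(k\le N)
\end{equation}
and $|\tau_{i,k}|\le R2^{D-3}$ for $k\le N$. The last condition follows from \eqref{eq:drive}, which gives $|\tau_{i,k}|\le M^2\rho^{-2}\le2^{D-3}$. It therefore suffices to prove \eqref{eq:drive}, \eqref{eq:noise} and \eqref{eq:confined} for the reference chain.

\textbf{Step 2: confinement.}
We always have $|f_i|\le C\rho R^2\le1$, $\kappa\in[\frac34,\frac54]$ and $|aM|\le\frac32$. Hence Lemma~\ref{lem:moment} applies to $v_i$ with $q=2D$ and to $w_{il}$ with $q=1$. For each $k$, the $O_{j,k}$ are independent centered Gaussian variables with variance at most $4/3$. By a union bound, \eqref{eq:noise} or \eqref{eq:confined} fails with probability at most
\[
CN\big(e^{4D-c_0^2R^2/32}+me^{-3R^2/32}\big).
\]
This is at most $1/M$ when $C_1$ is large. We also take $C_1$ large enough that $e^{-R^2/8}\le\rho$. For later use, note that the $w_{il,k}$ have bounded fourth moments. So do the increments $\tau_{i,k+1}-\tau_{i,k}$, because $|\TT(u)|\le2|\langle u,\ee\rangle|$.

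\textbf{Step 3: the mean force of a frozen engine.}
Let $B:=\lceil M^2\rceil$, and run \eqref{eq:engine} from a point $w_0$ with $\kappa$ and $a$ held fixed. For $w\sim\mathcal N(\mathsf m,2h)$ we have
\[
|\E e^{\mathrm iMw}|=e^{-hM^2},\qquad |\E e^{2\mathrm iMw}|=e^{-4hM^2},\qquad |\E\,we^{\mathrm iMw}|\le(|\mathsf m|+2hM)e^{-hM^2},
\]
and $hM^2\ge2M$. For $k\ge1$, the variable $w_k$ is conditionally Gaussian with variance $2h$, and its conditional mean satisfies $\E|\mathsf m|\le|w_0|+CM$. Squaring \eqref{eq:engine} thus gives, for $k\ge1$,
\[
\E w_{k+1}^2=(1-h\kappa)^2\,\E w_k^2+2h+\tfrac12h^2a^2M^2+O\big((|w_0|+M)e^{-M}\big).
\]
Without the error term, the fixed point of this recursion is $V(\kappa,a)$. Since $1/h\le M$ and $(1-h\kappa)^{2(B-1)}\le e^{-M}$, we obtain
\begin{equation}
\label{eq:frozen}
|\E w_B^2-V(\kappa,a)|+|\E\cos(Mw_B)|\le C(1+w_0^2)M^2e^{-M}.
\end{equation}
Accordingly, define the averaged force
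\[
\overline F_i:=-\sum_{l=0}^1\frac{\cos\vartheta}8\big(V(\kappa,a)-V(\kappa,M^{-r})\big)
=\varepsilon\sigma_i\sum_{l=0}^1\frac{\cos^2\vartheta\,(1-\frac14\sigma_i\cos\vartheta)}{16\kappa(2-h\kappa)} .
\]
The two values of $\cos^2\vartheta$ add up to $1$, and $\kappa(2-h\kappa)\in[1.2,2.5]$. So the last sum lies in $[\frac1{60},\frac1{15}]$, and we may write
\[
\lambda(v_{i,k})\overline F_{i,k}=\varepsilon\,q_{i,k}\sigma_{i,k}\qquad\text{with }q_{i,k}\in[\tfrac1{120},\tfrac2{15}].
\]

\textbf{Step 4: averaging.}
Fix $i$ and let $Z_k:=\lambda(v_{i,k})(F_{i,k}-\overline F_{i,k})$, so that $|Z_k|\le CR^2$. We claim that
\begin{equation}
\label{eq:bias}
\E\big|\E[Z_k\mid\fcal_{k-B}]\big|\le\rho M^4\qquad(k\ge B).
\end{equation}
Put $k_0:=k-B$. The quantities $\vartheta$, $\sigma_i$, $\kappa$ and $aM$ are $C$-Lipschitz functions of $y=(y_1,y_2)$. By Step 2, $\|y_{k'}-y_{k_0}\|_{L^4}\le C\rho B$ for $k_0\le k'\le k$. Let $Z_k^\circ$ be obtained from $Z_k$ by replacing these quantities by their values at time $k_0$. Then $\E|Z_k-Z_k^\circ|\le CR^2\rho B$.

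Consider the modified chain in which, from time $k_0$ on, $f_i$ is set to zero and the parameters $(\kappa,a)$ of $w_{i0}$ and $w_{i1}$ are frozen. This changes only the means of Gaussian variables of variance $2h$. By the chain rule, the divergence of the reference chain from the modified chain over $B$ steps, given $\fcal_{k_0}$, has expectation at most
\[
C\sum_{k'=k_0}^{k-1}\E\Big[f_{i,k'}^2+(1+w_{i0,k'}^2+w_{i1,k'}^2)\,|y_{k'}-y_{k_0}|^2\Big]\le C\rho^2B^3 .
\]
By Pinsker's inequality, passing to the modified chain changes $\E[Z_k^\circ\mid\fcal_{k_0}]$ by at most $CR^2\rho B^{3/2}$ in $L^1$.

In the modified chain, $v_{i,k}$ is independent of $(w_{i0,k},w_{i1,k})$ given $\fcal_{k_0}$, so the conditional expectation of $Z_k^\circ$ factorizes. Lemma~\ref{lem:moment} applies to this chain as well and gives $\E(w_{il,k}^2-R^2)_+\le Ce^{-R^2/8}$. Together with \eqref{eq:frozen}, this bounds the $L^1$ norm of that conditional expectation by $C(e^{-R^2/8}+M^2e^{-M})\le C\rho$. The three errors add up to at most $CR^2\rho M^3\le\rho M^4$, which proves \eqref{eq:bias}.

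Along each residue class modulo $B$, the variables $Z_k-\E[Z_k\mid\fcal_{k-B}]$ are martingale differences bounded by $CR^2$. Doob's inequality, applied to each class, gives
\begin{equation}
\label{eq:sumZ}
\E\max_{k\le N}\Big|\sum_{k'<k}Z_{k'}\Big|\le N\rho M^4+CR^2\big(B+\sqrt{NB}\big)\le N\rho M^4+M^2\sqrt N .
\end{equation}

\textbf{Step 5: conclusion.}
Let $\Psi_k:=\tau_{i,k}+\chi(v_{i,k})$. By Lemma~\ref{lem:tube}(iii) and $\Delta=h\rho^3\varepsilon$,
\[
\rho^2(\Psi_k-\Psi_0)-\Delta\sum_{k'<k}q_{i,k'}\sigma_{i,k'}=h\rho^3\sum_{k'<k}Z_{k'}+\rho^2\mathcal M_k+O(Nh\rho^4M^2).
\]
Here $\mathcal M$ is a martingale with $\E\mathcal M_N^2\le4hN$, and the last term accounts for $F_i'$ and for the error $O(hf_i^2)$. We have $Nh\rho^3\le2M^2/\varepsilon\le2M^{2r+2}$. By \eqref{eq:sumZ} and Doob's inequality, the maximum over $k\le N$ of the absolute value of the right-hand side has expectation at most
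\[
C\big(\rho M^{2r+6}+\rho^{3/2}M^{r+3}+\rho^{1/2}M^{r+1}+\rho M^{2r+4}\big)\le CM^{-3}.
\]
By Markov's inequality, this maximum exceeds $M^{-2}/2$ with probability at most $C/M$. Finally, \eqref{eq:confined} implies $|p_{i,k}-\rho^2(\Psi_k-\Psi_0)|\le2\rho^2R\le M^{-2}/2$. This proves \eqref{eq:drive}. \qed

\subsection{Proof of Proposition~\ref{prop:store}}

We work on $\mathcal E$. A \emph{window} is a stretch of $\lceil M/\Delta\rceil$ consecutive steps.

\textbf{Step 1: the clock.}
By \eqref{eq:drive} with $\sigma_1=1/M$, the clock $p_1$ varies by at most $1/4$ during a window, and $p_{1,N}\ge M/120-M^{-2}\ge8m+9$. Since $|p_{1,0}|\le M^{-2}$, every time at which $p_1\ge1$ is preceded by a full window.

\textbf{Step 2: the measurement.}
By \eqref{eq:drive}, one step changes $p_2$ by at most $3M^{-2}$. We use the following observation and its mirror image. Suppose that, during some stretch, $\sigma_2\le0$ whenever $p_2>t$. Then, once $p_2\le t$, we have $p_2\le t+5M^{-2}$ for the rest of the stretch. Indeed, it suffices to apply \eqref{eq:drive} from the step after the last visit to $(-\infty,t]$.

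Taking $t=1$ and its mirror image shows that $|p_2|\le2$ at all times. Now consider a window throughout which $p_1\in[8j+1,8j+7]$. In this window, $\sigma_2=(\hat z_j-p_2)/4$. If $p_2$ stayed above $\hat z_j+\frac1{8n}$, it would decrease by at least $M/(3840n)-2M^{-2}>4$, which is impossible. By the observation and by symmetry, $|p_2-\hat z_j|\le\frac1{4n}$ at the end of the window. Since either $\hat z_j\ge1/n$ or $\hat z_j\le0$, Step 1 gives
\begin{equation}
\label{eq:read}
p_{1,k}\in[8j+3,8j+6]\quad\Longrightarrow\quad\psi(4np_{2,k}-2)=s_j .
\end{equation}

\textbf{Step 3: the memory.}
Let $\bar A_{j,0}:=0$ and $\bar A_{j,k+1}:=(1-h)\bar A_{j,k}+hA_{j,k}$, so that $\bar A_{j,k}\in[0,1]$. If $p_{1,k}\ge8j+5$, then $A_j=1$ throughout the preceding window. Since $\Delta\le h$, this gives $1-\bar A_{j,k}\le e^{-M}$. We prove by induction on $k\le N$ that
\begin{equation}
\label{eq:bits}
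b_{j,k}=O_{j,k}+Rs_j\bar A_{j,k}\qquad\text{for all }j\le m.
\end{equation}
This holds for $k=0$. Assume it at time $k$. By \eqref{eq:noise}, we have $|b_j|\le3R/2$ and
\begin{equation}
\label{eq:locked}
p_{1,k}\ge8j+5\quad\Longrightarrow\quad s_jb_{j,k}\ge R(\tfrac12-e^{-M})>1 .
\end{equation}
By \eqref{eq:read} and \eqref{eq:locked}, $W$ coincides, as a function of $b$ near $b_k$, with $R\sum_jA_j(R-s_jb_j)$. Its value at $b_k$ is
\[
R^2\sum_jA_j(1-\bar A_j)-R\sum_jA_js_jO_j .
\]
At most one index has $8j+3<p_1<8j+5$, so the first sum is at most $1+me^{-M}\le2$. The vector $(A_j)_j$ has the form $(1,\dots,1,t,0,\dots,0)$ with $t\in[0,1]$. So the second sum is a convex combination of two partial sums, each bounded as in \eqref{eq:noise}. Hence $|W|\le3R^2\sqrt m<2J$, and $J\phi(W/J)=W$ near $b_k$.

The readout vanishes unless $p_1>8m+8$, and in that case it is locally constant in $b$ by \eqref{eq:locked}. Therefore $-\partial_{b_j}\widehat Q=RA_js_j$, which gives \eqref{eq:bits} at time $k+1$. The proposition follows from Step 1 and from \eqref{eq:locked} at $k=N$. \qed

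\end{document}
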